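# A Martingale Sinkhorn Algorithm with a Market Price of Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale Benamou–Brenier problem needs marginals in convex order. Its solution comes from a single convex potential only if they are irreducible, and in dimension $d\ge2$ a fixed point of the Martingale Sinkhorn Algorithm need not be optimal. We study the problem when the marginals are prescribed under a physical measure and the martingale property holds under an equivalent measure, with market price of risk at most $c$. The least feasible value $c_*$ vanishes exactly under convex order.

Suppose that the marginals have moments of some order $p>1$ and that the second has a density. In every dimension and for every $c>c_*$, the optimiser then comes from a single convex potential. For all such $c$ outside a countable set, the algorithm with one lognormal factor inserted converges to this optimiser along the whole sequence. Convex order, irreducibility and compactness are not assumed.

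The density may be replaced by irreducibility in full dimension. It may also be replaced by compact support of the first marginal in the interior of the convex hull of the support of the second. In that case there are no exceptional $c$ and the limit is stable under sampling. Under convex order, stretched Brownian motion is recovered as $c\downarrow0$. A planar example, not in convex order, shows that without the lognormal factor the algorithm can cycle.

## 1. Introduction

Martingale optimal transport looks for distinguished martingales with prescribed initial and terminal laws $\mu_0,\mu_1$. The martingale Benamou–Brenier problem of Backhoff-Veraguas et al. (2020) and Huesmann and Trevisan (2019) selects the one most correlated with Brownian motion. Its solution is called stretched Brownian motion. In good cases it is a Bass martingale, whose terminal value is the gradient of a convex function evaluated at a Brownian endpoint.

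Hasenbichler, Joseph, Loeper, Obłój and Pammer (2023), henceforth [HJLOP], compute such potentials in any dimension by the Martingale Sinkhorn Algorithm. For irreducible marginals in convex order, they prove that every accumulation point of the normalised iterates is a Bass potential. Three obstacles separate this from the classical theory of Brenier and Sinkhorn.

1. *Convex order.* It fails as soon as the two means differ, which is the normal situation for empirical measures and for laws observed under a physical measure.
2. *Irreducibility.* Without it there is no single potential, and the optimiser may split into uncountably many Bass martingales (Schachermayer and Tschiderer, 2024).
3. *Optimality.* For $d\ge2$ a Bass martingale between irreducible marginals need not be stretched Brownian motion (Beiglböck, Hasenbichler and Pammer, 2026). Finding a fixed point therefore does not solve the problem.

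We show that one change in the formulation addresses all three. We keep both marginals exactly, but ask for the martingale property under an equivalent measure whose market price of risk is at most $c$. In the algorithm this amounts to multiplying the Brownian endpoint by an independent lognormal variable.

Let $c_*$ be the least feasible $c$. Assume that the marginals have moments of order $p>1$ and that $\mu_1$ has a density, or that one of the two alternatives in (A2) below holds. For every $c>c_*$ the optimiser is generated by one convex potential (Theorem 2.2). For all such $c$ outside a countable set, the algorithm converges to it (Theorem 2.3). For marginals in convex order, $c$ may be arbitrarily small, and the optimisers tend to stretched Brownian motion as $c\downarrow0$.

We do not prove convergence at $c=c_*$, which under convex order is the unmodified algorithm. We give no rate, and we do not know whether convergence can fail at the exceptional values of $c$.

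Section 2 states the problem and the results, and Section 3 proves them. Section 4 treats sampled marginals and gives the example of cycling. Auxiliary proofs are in Appendix A.

**Notation.** We fix $p>1$ and $q=p/(p-1)$. The probability measures on $\mathbb R^d$ with finite $p$-th moment form the space $\mathcal P_p$, with Wasserstein distance $\mathcal W_p$. We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$, $\le_{cx}$ for convex order, and $I$ for the interior of the convex hull of $\operatorname{supp}\mu_1$. The conjugate of a convex function $f$ is $f^\star$, and its Fenchel gap is
$$\beta_f(w,y)=f(w)+f^\star(y)-w\cdot y\ \ge 0 .$$

## 2. The Benamou–Brenier problem under a change of measure

### 2.1. The martingale Benamou–Brenier problem

For $\mu_0\le_{cx}\mu_1$ one maximises $\mathbb E[M_1\cdot B_1]$ over continuous martingales $M$ with marginals $\mu_0,\mu_1$ and Brownian motions $B$ in the same filtration. If $dM=\sigma\,dB$, the objective is $\mathbb E\int_0^1\operatorname{tr}\sigma_t\,dt$. A Bass martingale has $M_1=\nabla f(h(M_0)+B_1)$, where $f$ is convex and
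$$(\nabla f)_\#(h_\#\mu_0*\gamma)=\mu_1,\qquad \nabla(f*\gamma)\circ h=\mathrm{id}.$$
The algorithm of [HJLOP] solves these two equations alternately.

### 2.2. Allowing a market price of risk

Let $c\ge0$. A *$c$-model* is a filtered probability space $(\Omega,(\mathcal F_t)_{t\in[0,1]},\mathbb P)$ carrying

- a $d$-dimensional Brownian motion $B$;
- a continuous local martingale $N$ with $N_0=0$, $\langle N,B\rangle=0$ and $\langle N\rangle_1\le c^2$;
- a continuous process $M$, with $M_0\sim\mu_0$ and $M_1\sim\mu_1$ under $\mathbb P$, which is a martingale under $\mathbb Q=\exp(N_1-\frac12\langle N\rangle_1)\cdot\mathbb P$.

For an Itô model with market price of risk $\lambda$, the bound on $N$ reads $\int_0^1|\lambda_t|^2dt\le c^2$. The condition $\langle N,B\rangle=0$ makes $B$ a Brownian motion under both measures. It does not restrict the marginals, since an independent $B$ can always be adjoined. We study
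$$\mathbf P_c=\sup_{c\text{-models}}\mathbb E_{\mathbb Q}[M_1\cdot B_1],\qquad c_*=\inf\{c\ge0:\text{a $c$-model exists}\}\in[0,\infty].$$

The problem has a static form. Let $X\sim\mu_0$, $\Gamma\sim\gamma$ and $\xi\sim\mathcal N(0,1)$ be independent, and put
$$L=L_c=e^{c\xi-c^2/2}.$$
Let $\Pi_c$ be the set of laws $\pi$ of quadruples $(X,\Gamma,\xi,Y)$ such that
$$Y\sim\mu_1,\qquad \mathbb E[LY\mid X]=X ,$$
and set $J(\pi)=\mathbb E[L\,\Gamma\cdot Y]$.

**Proposition 2.1.** *Let $\mu_0,\mu_1\in\mathcal P_p$.*

1. *A $c$-model exists if and only if $\Pi_c\neq\emptyset$, if and only if $c\ge c_*$. In that case $\mathbf P_c=\max_{\Pi_c}J$. Moreover, $c_*=0$ if and only if $\mu_0\le_{cx}\mu_1$.*
2. *For $c\ge c_*$ the maximiser in $\Pi_c$ is unique, and under it $Y$ is a function $Y^c$ of $(X,\Gamma,\xi)$.*
3. *On $[c_*,\infty)$ the map $c\mapsto\mathbf P_c$ is non-decreasing, and $c\mapsto Y^c$ is right-continuous in $L^p$.*

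The proof is in Appendix A. Under convex order, $(X,Y^0)$ has the law of the endpoints of stretched Brownian motion, and part 3 gives $Y^c\to Y^0$ as $c\downarrow0$.

### 2.3. Main Results

The counterpart of the Bass system is
$$\nabla f\big(L(h(X)+\Gamma)\big)\sim\mu_1,\qquad \mathbb E\big[L\,\nabla f\big(L(h(x)+\Gamma)\big)\big]=x\quad\text{for $\mu_0$-a.e. }x. \tag{2.1}$$

> **Algorithm 1.** Input: $c\ge0$ and $h_0\in L^q(\mu_0;\mathbb R^d)$, for instance $h_0=0$. For $i=0,1,2,\dots$
>
> 1. Find the convex function $f_i$ with $f_i(0)=0$ such that $Y_i:=\nabla f_i\big(L(h_i(X)+\Gamma)\big)$ has law $\mu_1$.
> 2. Put $g_i(z)=\mathbb E f_i\big(L(z+\Gamma)\big)$ and $h_{i+1}=(\nabla g_i)^{-1}$ on $I$.

Step 1 is a classical Brenier–McCann problem. For $c=0$ we have $L=1$ and recover the algorithm of [HJLOP]. Our assumptions are the following.

- **(A1)** $\mu_0,\mu_1\in\mathcal P_p$ and $\mu_0(I)=1$.
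- **(A2)** At least one of the following holds:
  - **(a)** $\mu_1$ is absolutely continuous;
  - **(b)** $\operatorname{supp}\mu_0$ is a compact subset of $I$;
  - **(c)** $\mu_0\le_{cx}\mu_1$ and the pair is irreducible: whenever $\mu_0(A)\mu_1(A')>0$, some martingale coupling charges $A\times A'$.

The condition $\mu_0(I)=1$ makes the algorithm well defined. Under (a) it follows from $c_*<\infty$, because $X=\mathbb E[LY\mid X]$ is then the barycentre of a law carried by the open convex set $I$. Under (c) it holds whenever $I\ne\emptyset$ ([HJLOP], Section 3). Under (b) we always have $c_*<\infty$ (Lemma A.2).

**Theorem 2.2 (A single potential).** *Assume (A1), (A2) and $c>c_*$. There are a convex function $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and a map $h$ such that*
$$Y^c=\nabla f\big(L(h(X)+\Gamma)\big).$$
*The function $f$ is unique and $h$ is unique $\mu_0$-a.e. The pair solves (2.1), and $h$ can be taken to be the gradient of a convex $C^1$ function on $I$.*

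**Theorem 2.3 (Convergence).** *Assume (A1) and (A2), and run Algorithm 1 from any $h_0\in L^q(\mu_0;\mathbb R^d)$.*

1. *Let $c>c_*$. Suppose either that (b) holds, or that $c$ is not one of the at most countably many jumps of $c\mapsto\mathbf P_c$. Then, with $(h,f)$ from Theorem 2.2, we have $f_i\to f$ locally uniformly, $h_i\to h$ $\mu_0$-a.e., and*
$$Y_i\to Y^c\quad\text{almost surely and in }L^p .$$
2. *If $c<c_*$, then $\inf_i\mathbb E\big|\mathbb E[LY_i\mid X]-X\big|>0$.*

Thus $c_*$ is the threshold for convergence. Unlike at $c=0$, no affine normalisation of the iterates is needed.

The proof compares the iterates with a model of level $c'<c$ and uses the spare risk premium twice. The first use is tightness. If $h_i$ became large, the slope of $f_i^\star$ would have to grow by a fixed factor over a very short distance near many points of $\mu_1$. A convex function can do this only on a set of small volume (Lemma 3.4).

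The second use is optimality. The counterexamples at $c=0$ arise because the Jensen gap of a non-integrable convex function can depend on the coupling. With spare premium, the conditional mean of this gap controls its conditional absolute mean (Lemma 3.5). The gap is then a Lebesgue integral and can be compared across couplings by truncation.

The next example shows that (A2) cannot simply be dropped.

**Example 2.4.** Let $\mu_0=\mu_1$ give mass proportional to $e^{-j^4}$ to each $j\in\mathbb Z$. Then (A1) holds and $c_*=0$. We claim that $Y=X$ under every $\pi\in\Pi_c$, for every $c$. This rules out a representation as in Theorem 2.2, under which the conditional laws of $Y$ would be equivalent to $\mu_1$.

Let $\Phi$ be the normal distribution function. The disjoint events $\{X\le j<Y\}$ and $\{Y\le j<X\}$ have the same probability, which we write as $\Phi(-\lambda_j)$ with $\lambda_j\in[0,\infty]$. The identity $\mathbb E[L(Y-X);X>j]=0$ and the Neyman–Pearson lemma give
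$$\Phi(-\lambda_j-c)\le\mathbb E[L;Y\le j<X]\le\sum_{i>j}\mathbb E[L;X\le i<Y]\le\sum_{i>j}\Phi(-\lambda_i+c).$$
The tails of $\mu_1$ force $\lambda_j/j\to\infty$. If some $\lambda_j$ with $j\ge0$ is finite, choose $j\ge0$ minimising $\lambda_j-(2c+2)j$. Since $\Phi(-a-b)\le e^{-b^2/2}\Phi(-a)$ for $a,b\ge0$, the right side is at most $\Phi(-\lambda_j-c)\sum_{m\ge1}e^{-2m^2}$. This is a contradiction. Negative $j$ follow by reflection.

### 2.4. Related Literature

The iteration for $c=0$ goes back to Conze and Henry-Labordère (2021) on the line, where Acciaio, Marini and Pammer (2025) analysed it. We follow [HJLOP] in combining descent with tightness, and we use the relaxed dual objective of Backhoff-Veraguas et al. (2023).

Beiglböck, Hasenbichler and Pammer (2026) identified coupling-dependent Jensen gaps as the cause of non-optimal Bass martingales. They prove optimality and stability when (b) and (c) hold together. Marini (2026) extends the algorithm to state-dependent additive noise, under compactness and irreducibility.

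Marginals out of convex order have been treated by projecting them (Alfonsi, Corbetta and Jourdain, 2020), by tolerating a small drift (Guo and Obłój, 2019), and by penalising a marginal (Chen, Xu and Zhang, 2026). Closest to us is the Schrödinger–Bass bridge of Henry-Labordère et al. (2026), for which Hasenbichler, Pammer and Thonhauser (2026) give a Sinkhorn-type algorithm. It penalises the drift, whereas we bound the drift relative to the volatility. Baradat and Ventre (2022) study the classical Sinkhorn algorithm on infeasible data.

Bounds on the market price of risk come from good-deal pricing (Cochrane and Saá-Requejo, 2000). Inequality (3.1) below is the usual duality bound of utility maximisation (Kramkov and Schachermayer, 1999). The truncations in Lemma 3.2 and Proposition 3.6 adapt a device of Schachermayer and Teichmann (2009).

## 3. Convergence of the algorithm

We assume (A1) throughout this section. Let $\alpha$ be a probability measure on $\mathbb R^d$, and let $Z\sim\alpha$ be independent of $(\Gamma,\xi)$. The law of $L(Z+\Gamma)$ is equivalent to Lebesgue measure. By McCann (1995) there is a unique convex $f_\alpha:\mathbb R^d\to\mathbb R$ with $f_\alpha(0)=0$ whose gradient maps this law to $\mu_1$. We call $f=f_\alpha$ a *potential of level $c$* and write
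$$v=f^\star,\qquad g(z)=\mathbb E f\big(L(z+\Gamma)\big),\qquad u=g^\star .$$

**Lemma 3.1.**

1. *The function $g$ is finite, strictly convex and $C^1$, with $\nabla g(z)=\mathbb E[L\nabla f(L(z+\Gamma))]$. We have $v\ge0$, $v<\infty$ $\mu_1$-a.e., and $u\ge-g(0)$. On $I$ the function $u$ is finite and $C^1$, and $h_f:=\nabla u$ inverts $\nabla g$.*
2. *Let $f_k$ be the potential built from $(\alpha_k,c_k,\mu_1^k)$, where $\alpha_k\to\alpha$ weakly, $c_k\to c$, and $\mu_1^k\to\mu_1$ in $\mathcal W_p$. Then $f_k\to f=f_\alpha$ and $g_k\to g$ locally uniformly. If $x_k\to x\in I$ and $\beta_{g_k}(z_k,x_k)\to0$, then $z_k\to h_f(x)$.*

The proof is in Appendix A. By a *solution* we mean a potential $f$ with $f=f_\alpha$ for $\alpha=(h_f)_\#\mu_0$. The pair $(h_f,f)$ then solves (2.1).

We record three tools. First, let $\hat L\ge0$ and $\hat Y$ be any random variables with $\hat L\le_{cx}L$ and $\hat L\hat Y$ integrable. Then
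$$u\big(\mathbb E[\hat L\hat Y]\big)\le\mathbb E\,v(\hat Y). \tag{3.1}$$
Indeed, for every $z$ we have $z\cdot\mathbb E[\hat L\hat Y]-\mathbb Ev(\hat Y)\le\mathbb Ef(\hat Lz)\le\mathbb Ef(Lz)\le g(z)$.

Second, let $c'<c$ and let $(X,\Gamma,\xi',Y)$ have law in $\Pi_{c'}$. Take an independent standard normal $\eta$, and put $\delta=\sqrt{c^2-c'^2}$ and $\xi=(c'\xi'+\delta\eta)/c$. Then
$$L=L'\Lambda,\qquad L'=e^{c'\xi'-c'^2/2},\qquad\Lambda=e^{\delta\eta-\delta^2/2}. \tag{3.2}$$
The law of $(X,\Gamma,\xi,Y)$ lies in $\Pi_c$ and has the same value of $J$. We call it the *lift*.

Third, let $\pi\in\Pi_c$ and write $\mathbb E_x$ for expectation given $X=x$. Set
$$\mathcal E_\pi(f)=\int\big(\mathbb E_xv(Y)-u(x)\big)\,\mu_0(dx).$$
The integrand is non-negative by (3.1), and $\mathcal E_\pi$ depends on $\pi$ only through the law of $(X,Y)$. For any Borel map $h$, conditioning on $X$ and using $\mathbb E_x[LY]=x$ gives
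$$\mathbb E\,\beta_f\big(L(h(X)+\Gamma),Y\big)=\int\beta_g(h(x),x)\,\mu_0(dx)+\mathcal E_\pi(f)-J(\pi). \tag{3.3}$$
Both sides may be $+\infty$, while $J(\pi)$ is finite by Hölder's inequality.

Taking $h=h_f$ shows that $J(\pi)\le\mathcal E_\pi(f)$. If $f$ is a solution, then $Y=\nabla f(L(h_f(X)+\Gamma))$ defines a law $\pi_f\in\Pi_c$, and
$$\mathcal E_{\pi_f}(f)=J(\pi_f). \tag{3.4}$$

We begin with descent, which holds against every $\pi$ at once.

**Lemma 3.2 (Descent).** *Let $c\ge c_*$ and $C_0=\mathbb E[L(h_0(X)+\Gamma)\cdot Y_0-h_0(X)\cdot X]$. For all $\pi\in\Pi_c$ and $n\ge0$,*
$$\mathcal E_\pi(f_n)+\sum_{i=0}^n\int\beta_{g_i}(h_i(x),x)\,\mu_0(dx)\le C_0<\infty .$$

*Proof.* Let $(X,\Gamma,\xi,Y)\sim\pi$ and put $W_i=L(h_i(X)+\Gamma)$. Since $W_0\in L^q$, the sum $f_0(W_0)+v_0(Y_0)=W_0\cdot Y_0$ is integrable. Each summand has an integrable lower bound, so each is integrable. Hence $\mathbb E\beta_{f_0}(W_0,Y)=\mathbb E[W_0\cdot(Y_0-Y)]=C_0-J(\pi)$. By (3.3) this is the case $n=0$.

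For the induction step, (3.3) shows that it suffices to prove
$$\mathbb E\beta_{f_{i+1}}(W_{i+1},Y)\le\mathbb E\beta_{f_i}(W_{i+1},Y), \tag{3.5}$$
where the right side equals $\mathcal E_\pi(f_i)-J(\pi)<\infty$. Put $a=f_i-f_{i+1}$ and $b=v_{i+1}-v_i$, which is finite $\mu_1$-a.e. Then
$$\beta_{f_i}(w,y)-\beta_{f_{i+1}}(w,y)=a(w)-b(y).$$
In particular $a(W_{i+1})\ge b(Y_{i+1})$ almost surely. Let $a_m,b_m$ be the truncations of $a,b$ to $[-m,m]$. Since $Y$ and $Y_{i+1}$ have the same law,
$$\mathbb E[a_m(W_{i+1})-b_m(Y)]=\mathbb E[a_m(W_{i+1})-b_m(Y_{i+1})]\ge0 .$$
The integrand on the left is at most $(a(W_{i+1})-b(Y))^+\le\beta_{f_i}(W_{i+1},Y)$, which is integrable. The reverse Fatou lemma gives $\mathbb E[a(W_{i+1})-b(Y)]\ge0$, which is (3.5). ∎

The next lemma quantifies the room between two levels.

**Lemma 3.3.** *Let $0\le c'<c$, and let $L'$ have the law of $L_{c'}$.*

1. *There is $\varepsilon\in(0,\frac12]$, depending only on $c',c$, with the following property. Let $a,b$ be random variables with values in $[1-\varepsilon,1+\varepsilon]$ and $\mathbb Ea=\mathbb E[bL']=1$. Then, under $a\cdot\mathbb P$, the variable $bL'/a$ is dominated by $L_c$ in convex order.*
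2. *For $\theta\in(0,1)$ there is $t\in(0,1)$, depending only on $c',c,\theta$, such that*
$$(1-t)\operatorname{Law}(L')+t\operatorname{Law}(D)\le_{cx}\operatorname{Law}(L_c)$$
*for every $D$ with mean one and values in $[\theta,1/\theta]$.*

*The same $\varepsilon$ and $t$ serve for all larger $c$.*

*Proof.* Write $C_c(k)=\mathbb E(L_c-k)^+$. For $k>0$ this is strictly increasing in $c$.

1. Put $\kappa_\varepsilon(k)=\mathbb E\big((1+\varepsilon)L'-(1-\varepsilon)k\big)^+$. As $k\to\infty$ we have $\log C_c(k)\sim-(\log k)^2/(2c^2)$. Hence there is $k_0$ such that, for $k\ge k_0$ and $\varepsilon\le\frac12$,
$$\kappa_\varepsilon(k)\le\tfrac32C_{c'}(k/3)\le C_c(k).$$
On $[1,k_0]$ we have $\kappa_0<C_c$. So for small $\varepsilon$ we have $\kappa_\varepsilon\le C_c$ on $[1,\infty)$, and therefore $\mathbb E(bL'-ka)^+\le C_c(k)$ for $k\ge1$.

For $0<k\le1$ use the symmetry $\mathbb E[L\phi(1/L)]=\mathbb E\phi(L)$, valid at both levels:
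$$\mathbb E(ka-bL')^+\le k\,\kappa_\varepsilon(1/k)\le k\,C_c(1/k)=\mathbb E(k-L_c)^+ .$$
The means agree, so these inequalities give convex order.

2. For $k\notin[\theta,1/\theta]$ we have $\mathbb E(D-k)^+=(1-k)^+\le C_c(k)$. For the remaining $k$ we have $\mathbb E(D-k)^+\le1$. It suffices to take $t=\min_{[\theta,1/\theta]}(C_c-C_{c'})$. ∎

**Lemma 3.4 (Tightness).** *Assume (A2), and let $c_*<c_1\le c_2<\infty$ and $C<\infty$. Consider all potentials $f$ of levels $c\in[c_1,c_2]$ such that $\mathcal E_\pi(f)\le C$ for every $\pi\in\Pi_c$. The measures $(h_f)_\#\mu_0$ form a tight family.*

*Proof.* Write $h=h_f$. Fix $c'\in(c_*,c_1)$ and $\pi'\in\Pi_{c'}$, and let $\pi$ be its lift to level $c$. The constants below do not depend on $f$ or $c$.

*Case (a).* Put $W'=L'(h(X)+\Gamma)$. By (3.2) and (3.3),
$$\mathbb E\beta_f(\Lambda W',Y)\le C-J(\pi'),$$
and $\Lambda$ is independent of $(W',Y)$.

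A non-negative convex function $\phi$ on $(0,\infty)$ is at least $\phi(s)$ on one of the intervals $(0,s]$ and $[s,\infty)$. Thus $\phi(1)$ and $\phi(4)$ are both at most $\mathbb E\phi(\Lambda)/\min\{\mathbb P(\Lambda\le1),\mathbb P(\Lambda\ge4)\}$. Applying this to $\phi(s)=\beta_f(sW',Y)$ gives
$$\mathbb E\big[\beta_f(W',Y)+\beta_f(4W',Y)\big]\le C' . \tag{3.6}$$

Fix $m>0$. For a signed coordinate vector $e$ and $j\in\mathbb N$, let $A_{e,j}$ be the set of $y$ for which some $w$ satisfies
$$2^j\le w\cdot e\le2^{j+1},\qquad\beta_f(w,y)\le m,\qquad\beta_f(4w,y)\le m .$$
This is the projection of a closed set, so it is Borel. Suppose that $y$ and $y'=y+se$, with $s>0$, both lie in $A_{e,j}$, with witnesses $w$ and $w'$. Then
$$2m\ge\beta_f(4w,y)+\beta_f(w',y')=\beta_f(4w,y')+\beta_f(w',y)+s\,(4w-w')\cdot e\ge2^{j+1}s .$$
So every line parallel to $e$ meets $A_{e,j}$ in a set of diameter at most $m2^{-j}$.

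Put $A_n=\bigcup_e\bigcup_{j\ge n}A_{e,j}$. By Fubini's theorem,
$$\operatorname{Leb}\big(A_n\cap[-R,R]^d\big)\le4d\,(2R)^{d-1}m\,2^{-n}.$$
Since $\mu_1$ is absolutely continuous, $\mu_1(A_n)\to0$ uniformly in $f$. By (3.6),
$$\mathbb P\big(|W'|_\infty\ge2^n\big)\le C'/m+\mu_1(A_n).$$
Choosing first $m$ and then $n$ shows that the laws of $W'$ are tight. So are those of $h(X)=W'/L'-\Gamma$.

*Case (b).* Lemma A.1 gives $r,\theta>0$ such that every point within distance $r$ of $\operatorname{supp}\mu_0$ is the barycentre of a probability measure $D\mu_1$ with $\theta\le D\le1/\theta$. Let $t$ be given by Lemma 3.3(2) for $c',c_1,\theta$.

Fix $x$, and choose $D$ with barycentre $x+re$, where $|e|=1$ and $e\cdot h(x)=|h(x)|$. With probability $1-t$, draw $(\hat L,\hat Y)$ from the conditional law of $(L',Y)$ given $X=x$. Otherwise draw $\hat Y\sim\mu_1$ and put $\hat L=D(\hat Y)$. Then (3.1) yields
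$$u(x)+tr|h(x)|\le u(x+tre)\le(1-t)\,\mathbb E_xv(Y)+t\int v\,d\mu_1 .$$
Since $u$ is bounded on $\operatorname{supp}\mu_0$, we may integrate and obtain
$$tr\int|h|\,d\mu_0\le\int v\,d\mu_1-\int u\,d\mu_0=\mathcal E_\pi(f)\le C. \tag{3.7}$$

*Case (c).* By [HJLOP, Proposition 3.3] there is a martingale coupling $(X,Y)$ whose conditional laws almost surely have the same support as $\mu_1$. Adjoining an independent pair $(\Gamma,\xi)$ gives an element of $\Pi_c$. Since $I\neq\emptyset$,
$$\omega(x):=\min_{|e|=1}\mathbb E_x\big(e\cdot(Y-x)\big)^+>0\quad\text{for $\mu_0$-a.e. }x .$$
Put $A=h(x)\cdot(Y-x)$ and $\hat L=1+\varepsilon\big(1_{A>0}-\mathbb P_x(A>0)\big)$, with $\varepsilon$ from Lemma 3.3(1) for the levels $0$ and $c_1$. By (3.1) and convexity of $u$,
$$\mathbb E_xv(Y)-u(x)\ge\mathbb E_x[\hat LA]=\varepsilon\,\mathbb E_xA^+\ge\varepsilon\,\omega(x)|h(x)| .$$
Thus $\int\omega|h|\,d\mu_0\le C/\varepsilon$, which gives tightness. ∎

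We turn to optimality. The following estimate has no counterpart at $c=0$.

**Lemma 3.5 (Integrable Jensen gaps).** *Let $c'<c$, let $\pi$ be the lift of an element of $\Pi_{c'}$, and let $f$ be a potential of level $c$. With $\varepsilon$ from Lemma 3.3(1),*
$$\mathbb E\,|v(Y)-u(X)|\le(1+2/\varepsilon)\,\mathcal E_\pi(f).$$

*Proof.* We may assume $\mathcal E_\pi(f)<\infty$. Condition on $X=x$ and put $\Delta=v(Y)-u(x)$. Apply Lemma 3.3(1) with $b=1$ and
$$a=1+\varepsilon\big(1_{\Delta<0}-\mathbb P_x(\Delta<0)\big).$$
Under $a\cdot\mathbb P_x$ the variable $\hat L=L'/a$ is dominated by $L$, and $\hat LY$ has mean $\mathbb E_x[L'Y]=x$. So (3.1) gives
$$0\le\mathbb E_x[a\Delta]=\big(1-\varepsilon\,\mathbb P_x(\Delta<0)\big)\,\mathbb E_x\Delta-\varepsilon\,\mathbb E_x\Delta^- .$$
Hence $\mathbb E_x\Delta^-\le\varepsilon^{-1}\mathbb E_x\Delta$. Now use $|\Delta|=\Delta+2\Delta^-$ and integrate in $x$. ∎

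**Proposition 3.6 (Verification).** *Let $f$ be a solution of level $c>c_*$.*

1. *If $\mathcal E_\pi(f)<\infty$ for all $\pi\in\Pi_c$, then $J(\pi_f)\ge\mathbf P_{c'}$ for all $c'\in[c_*,c)$.*
2. *If (b) holds, then $J(\pi_f)=\mathbf P_c$.*

*Proof.* 1. Let $\pi$ be the lift of an element of $\Pi_{c'}$. Write $Y$ and $Y^*$ for the terminal variables under $\pi$ and $\pi_f$. For $m>0$ the functions $v\wedge m$ and $u\wedge m$ are bounded. We use in turn that $Y$ and $Y^*$ have the same law, Jensen's inequality for the concave map $s\mapsto s\wedge m$, and $\mathbb E_xv(Y^*)\ge u(x)$:
$$\begin{aligned}\mathbb E[v(Y)\wedge m-u(X)\wedge m]&=\mathbb E[v(Y^*)\wedge m-u(X)\wedge m]\\&\le\int\big((\mathbb E_xv(Y^*))\wedge m-u(x)\wedge m\big)\,\mu_0(dx)\ \le\ \mathcal E_{\pi_f}(f).\end{aligned}$$
The integrand on the left is dominated by $|v(Y)-u(X)|$, which is integrable by Lemma 3.5. Letting $m\to\infty$ and using (3.4) gives
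$$J(\pi)\le\mathcal E_\pi(f)\le\mathcal E_{\pi_f}(f)=J(\pi_f).$$

2. Under (b), $\mathcal E_\pi(f)=\int v\,d\mu_1-\int u\,d\mu_0$ does not depend on $\pi$. The last display therefore holds for every $\pi\in\Pi_c$. ∎

**Proof of Theorems 2.2 and 2.3.** In Steps 1–4 we take $c>c_*$, so that $c>0$.

*Step 1: accumulation points are solutions.* By Lemmas 3.2 and 3.4 the measures $\alpha_i=(h_i)_\#\mu_0$ are tight. Let $\alpha_i\to\alpha$ along a subsequence, and put $f=f_\alpha$. By Lemma 3.1(2), along this subsequence $f_i\to f$ and $g_i\to g$ locally uniformly, while $h_{f_i}\to h_f$ and hence $u_i\to u$ on $I$.

Lemma 3.2 gives $\beta_{g_i}(h_i(x),x)\to0$ for $\mu_0$-a.e. $x$. By Lemma 3.1(2) again, $h_i\to h_f$ $\mu_0$-a.e. along the subsequence. Thus $\alpha=(h_f)_\#\mu_0$, and $f$ is a solution.

Finally, $\liminf v_i\ge v$ pointwise. Fatou's lemma, applied first under $\mathbb E_x$ and then under $\mu_0$, gives
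$$\mathcal E_\pi(f)\le C_0\quad\text{for all }\pi\in\Pi_c. \tag{3.8}$$

*Step 2: the representation is unique.* Suppose that $(h,f)$ and $(\tilde h,\tilde f)$ both represent $Y^c$. For $\mu_0$-a.e. $x$, put $e=\tilde h(x)-h(x)$. For almost every $l>0$ we have $\nabla\tilde f(\cdot+le)=\nabla f$ a.e. So $\tilde f(\cdot+le)-f$ is constant, and by continuity this holds for all $l\ge0$.

Taking $l=0$ gives $\tilde f=f$. It follows that $e\cdot\nabla f$ is a.e. constant. Since $\mu_1$ is not carried by a hyperplane, $e=0$.

*Step 3: convergence.* Suppose that (b) holds or that $\mathbf P$ is continuous at $c$. By (3.8) and Proposition 3.6, every solution found in Step 1 is optimal. By Proposition 2.1(2) it represents $Y^c$, and by Step 2 it does not depend on the subsequence. Hence the whole sequence $\alpha_i$ converges, and Step 1 gives $f_i\to f$ and $h_i\to h_f$ $\mu_0$-a.e.

If $w_i\to w$ and $f$ is differentiable at $w$, any subgradients of $f_i$ at $w_i$ converge to $\nabla f(w)$ (Rockafellar, 1970, Theorem 24.5). Thus $Y_i\to Y^c$ almost surely. All $Y_i$ have law $\mu_1$, so they also converge in $L^p$. This proves Theorem 2.3(1), and Theorem 2.2 for these $c$.

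*Step 4: Theorem 2.2 at a jump.* Choose continuity points $c_k\downarrow c$. Let $f^k$ be the optimal solution of level $c_k$, obtained from $h_0=0$. The constants $C_0$ in (3.8) are bounded in $k$. By Lemma 3.4, the measures $(h_{f^k})_\#\mu_0$ converge along a subsequence to some $\alpha$.

By Lemma 3.1(2), $f^k\to f=f_\alpha$ and $h_{f^k}\to h_f$ on $I$. So $f$ is a solution of level $c$, and $Y^{c_k}\to\nabla f(L_c(h_f(X)+\Gamma))$ almost surely. By Proposition 2.1(3) this limit is $Y^c$.

*Step 5: below the threshold.* Suppose that the infimum in Theorem 2.3(2) is zero. The laws of $(X,\Gamma,\xi,Y_i)$ are tight and the variables $LY_i$ are uniformly integrable. A suitable limit of these laws therefore lies in $\Pi_c$, so $c\ge c_*$. ∎

## 4. Sampled marginals and an example of cycling

Implementations, including that of [HJLOP], work with empirical measures. Under (b) the next result applies to them almost surely, whether or not the underlying pair is irreducible or in convex order.

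**Proposition 4.1 (Stability).** *Assume (A1) and (b), and let $c>c_*$. Let $\mu_0^k\to\mu_0$ weakly, with all supports in one compact set $K\subset I$, and let $\mu_1^k\to\mu_1$ in $\mathcal W_p$. For large $k$ the pair $(\mu_0^k,\mu_1^k)$ satisfies (A1) and (b), and its threshold is less than $c$. The limits $(h^k,f^k)$ of Algorithm 1 for these pairs satisfy $f^k\to f$ locally uniformly and $h^k=h_{f^k}\to h_f$ uniformly on $K$.*

*Proof.* Lemma A.1 supplies $r$, $\theta$ and densities $D_x$ for all $\mu_1^k$ with $k$ large. In particular (A1) and (b) hold for these $k$. Fix $c_*<c'<c''<c$, and let $t$ be given by Lemma 3.3(2) for $c',c'',\theta$.

Let $f'$ be the solution of level $c'$ for $(\mu_0,\mu_1)$, and put $h'=h_{f'}$. Let $\tilde f^k$ be the potential built from $(h'_\#\mu_0^k,c',\mu_1^k)$. By Lemma 3.1(2) and convexity,
$$e_k(x):=\nabla\tilde g^k(h'(x))-x\longrightarrow0\quad\text{uniformly on }K .$$
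Let $X\sim\mu_0^k$. With probability $1-t$, put $\hat L=L_{c'}$ and $Y=\nabla\tilde f^k(L_{c'}(h'(X)+\Gamma))$. Otherwise draw $Y\sim\mu_1^k$ independently of $X$, and put $\hat L=D_{x'}(Y)$ with $x'=X-\frac{1-t}{t}e_k(X)$.

For large $k$ this is well defined. It gives $Y\sim\mu_1^k$, $\mathbb E[\hat LY\mid X]=X$, and $\hat L\le_{cx}L_{c''}$ conditionally on $X$. By Lemma A.2 the threshold of the $k$-th pair is at most $c''$.

Estimate (3.7) therefore holds with constants independent of $k$. By (3.4), the quantity $\mathcal E_\pi(f^k)$ in it is the optimal value for the $k$-th pair, which is bounded in $k$. So the measures $h^k_\#\mu_0^k$ are tight. By Lemma 3.1(2), along any convergent subsequence $(h^k,f^k)$ converges in the stated sense to a solution for $(\mu_0,\mu_1)$. This solution is optimal by Proposition 3.6(2), hence unique. ∎

Without convex order the unmodified algorithm can fail to converge, even modulo affine functions.

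**Proposition 4.2 (A cycle).** *There are measures $\mu_0$ with three atoms and $\mu_1$ with four atoms in $\mathbb R^2$, satisfying (A1) and (b) but not in convex order, and a start $h_0$, for which Algorithm 1 with $c=0$ gives $Y_{i+2}=Y_i\ne Y_{i+1}$ for all $i$.*

*Proof.* Take $y_1=(1,0)$, $y_2=(3,3)$, $y_3=(0,1)$ and $y_4=(0,0)$. For $\psi\in\mathbb R^4$ put
$$f_\psi(w)=\max_j(w\cdot y_j-\psi_j),\qquad s(\psi)=\psi_2+5\psi_4-3\psi_1-3\psi_3 ,$$
and let $C_j(\psi)$ be the cell on which $j$ attains the maximum. Since $y_2+5y_4=3y_1+3y_3$, the functional $s$ vanishes exactly on restrictions of affine functions.

If $\mu_1$ has these four atoms, all potentials are of the form $f_\psi$. For $c=0$ the iteration commutes with adding an affine function to $\psi$, up to the normalising constant. It thus induces a map $\Theta:\mathbb R\to\mathbb R$ on the values of $s$, which is continuous by Lemma 3.1.

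At $\psi=0$ the cells are separated by four rays from the origin. The pairs $12,23,34,41$ correspond to the directions $(3,-2)$, $(-2,3)$, $(-1,0)$, $(0,-1)$. Put
$$a_1=(3,-2),\quad a_2=(-4,6),\quad a_3=(-1,0),\quad b=(-5,0).$$
Write $F=f_{\psi=0}$ and $x_k=\nabla(F*\gamma)(R(a_k+b))$, where $R$ is large. Define
$$\mu_0=\tfrac13\sum_k\delta_{x_k},\qquad\mu_1=(\nabla F)_\#\Big(\tfrac13\sum_k\delta_{Ra_k}*\gamma\Big).$$
Then (A1) and (b) hold, and the two means differ by strict convexity of $F*\gamma$. One iteration translates $F$ by $Rb$, so $\Theta(0)=0$.

*Claim 1: $\Theta'(0)\to-2$ as $R\to\infty$.* No three of the $y_j$ are collinear, so the masses $m_i=\gamma(C_i(\psi)-z)$ are $C^1$ in $(z,\psi)$. At $\psi=0$ their variation is
$$\dot m_i=\sum_j\omega_{ij}(z)\big[\dot\psi_j-\dot\psi_i-\dot z\cdot(y_j-y_i)\big].$$
Here $\omega_{13}=\omega_{24}=0$. For the other pairs, $\omega_{ij}(z)$ is $|y_i-y_j|^{-1}$ times the integral over the ray $ij$ of the Gaussian density centred at $z$.

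Take $\dot\psi=(0,1,0,0)$, so that $\dot s=1$. By the implicit function theorem, the derivatives of the two steps solve weighted least-squares problems:
$$\dot z_k\ \text{ minimises }\ \sum_{ij}\omega_{ij}(R(a_k+b))\big[\dot\psi_j-\dot\psi_i-\dot z_k\cdot(y_j-y_i)\big]^2,$$
$$\dot\psi'\ \text{ minimises }\ \sum_k\sum_{ij}\omega_{ij}(Ra_k)\big[\dot\psi'_j-\dot\psi'_i-\dot z_k\cdot(y_j-y_i)\big]^2 .$$
Moreover, $\log\omega_{ij}(Ra)=-\frac12R^2\operatorname{dist}(a,\text{ray }ij)^2+o(R^2)$. The relevant distances are:

| point | ray 12 | ray 23 | ray 34 | ray 41 |
|---|---|---|---|---|
| $a_1+b$ | $2\sqrt2$ | $2\sqrt2$ | $2$ | $2$ |
| $a_2+b$ | $\sqrt{117}$ | $15/\sqrt{13}$ | $6$ | $\sqrt{117}$ |
| $a_3+b$ | $6$ | $18/\sqrt{13}$ | $0$ | $6$ |

In the limit, each $\dot z_k$ fits the two nearest rays exactly. Hence $\dot z_1\to0$ and $\dot z_2,\dot z_3\to(\frac13,0)$.

In the second problem, $\omega_{12}(Ra_1)$, $\omega_{23}(Ra_2)$ and $\omega_{34}(Ra_3)$ have positive limits, and all other weights tend to zero. So $\dot\psi'\to(1,1,0,0)$ modulo constants, and $s(\dot\psi')\to-2$. We fix $R$ with $\Theta'(0)<-1$.

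*Claim 2: $\Theta$ is bounded below on $[0,\infty)$.* Let $\psi=(0,s,0,0)$ with $s\ge0$, and put $e=y_1-y_3$. On the quadrilateral, $v(x)=\frac s5(x^1+x^2-1)^+$, which is constant in the direction $e$. Since $0\le f_\psi*\gamma-f_\psi\le C$, we have $v-C\le u\le v$. By convexity, $|\nabla u(x_k)\cdot e|$ is bounded independently of $s$.

The new cells $C_1(\psi')$ and $C_3(\psi')$ have fixed positive masses. They therefore contain points $w_1,w_3$ with $|w_j\cdot e|\le C'$. Combining the inequalities that define these cells gives
$$\psi_2'+5\psi_4'-6\psi_1'\ge-3\,w_1\cdot e,\qquad\psi_2'+5\psi_4'-6\psi_3'\ge3\,w_3\cdot e .$$
Averaging yields $\Theta(s)\ge-3C'$.

To conclude, let $s_1=\inf\{s>0:\Theta(\Theta(s))\le s\}$, which is positive by Claim 1. On $(0,s_1)$ the map $\Theta$ does not vanish, so it is negative there. By Claim 2, $\Theta\circ\Theta$ is then bounded on $(0,s_1)$, so $s_1<\infty$. Thus $\Theta(\Theta(s_1))=s_1$ and $\Theta(s_1)\le0$.

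Start from $h_0=h_{f_\psi}$ with $s(\psi)=s_1$. The variable $Y_i$ is unaffected by affine changes of $\psi$, and it determines $f_i$ up to a translation and a constant. So the sequence $Y_i$ has period exactly two. ∎

For these marginals $c_*<\infty$, and Algorithm 1 converges for every $c>c_*$ by Theorem 2.3.

## Appendix A. Auxiliary Results

**Proof of Proposition 2.1.** *Models and couplings.* Given a $c$-model with $c>0$, take an independent standard normal $\eta$ and put $c\xi=N_1+(c^2-\langle N\rangle_1)^{1/2}\eta$. For $\tau\in\mathbb R$ and $k\in\mathbb R^d$, the stochastic exponential of $i\tau N+ik\cdot B$ is a bounded martingale. Hence
$$\mathbb E\big[e^{i\tau c\xi+ik\cdot B_1}\mid\mathcal F_0\big]=e^{-(\tau^2c^2+|k|^2)/2}.$$
Also $\mathbb E[L\mid\mathcal F_1]=d\mathbb Q/d\mathbb P$. So the law of $(M_0,B_1,\xi,M_1)$ lies in $\Pi_c$ and has the same value. For $c=0$, take $\xi$ independent of the model.

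Conversely, let $\pi\in\Pi_c$. Realise $Y$ as a function of $X$, $\Gamma=B_1$, $\xi=B_1'$ and $B_1''$, where $B,B',B''$ are independent Brownian motions, independent of $X$. In the filtration that they generate together with $X$, put $N=cB'$ and $M_t=\mathbb E_{\mathbb Q}[Y\mid\mathcal F_t]$. This is a $c$-model with value $J(\pi)$.

*Existence.* The lift (3.2) shows that feasibility and $\mathbf P_c$ are monotone in $c$. The laws with the prescribed marginals for $(X,\Gamma,\xi)$ and for $Y$ form a weakly compact set. By uniform integrability, $J$ and $\mathbb E[\phi(X)(L_cY-X)]$ are jointly continuous in $(c,\pi)$ for bounded continuous $\phi$. So $c_*$, if finite, and $\mathbf P_c$ are attained. The statement on $c_*=0$ is then Strassen's (1965) theorem.

*Uniqueness.* The coupling of $\gamma$ and $\rho\in\mathcal P_p$ with maximal covariance is unique and is given by the Brenier–McCann map, whose potentials are integrable as in Lemma 3.2. Being unique, it depends continuously on $\rho$.

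Given $\pi\in\Pi_c$, recouple $\Gamma$ and $Y$ in this way, conditionally on $(X,\xi)$. The result lies in $\Pi_c$, and $J$ increases strictly unless nothing has changed. So under every maximiser $Y$ is a function of $(X,\Gamma,\xi)$. The average of two maximisers is a maximiser, so the two functions agree.

*Right-continuity.* Let $c_k\downarrow c$. Every limit point of the maximisers lies in $\Pi_c$ and has value at least $\mathbf P_c$. Thus $(X,\Gamma,\xi,Y^{c_k})\to(X,\Gamma,\xi,Y^c)$ in law. Approximating $Y^c$ by continuous functions of $(X,\Gamma,\xi)$ gives convergence in probability. Equality of the laws of $Y^{c_k}$ and $Y^c$ gives convergence in $L^p$. ∎

**Proof of Lemma 3.1.** 1. Choose $R$ with $\alpha(|z|<R)>\frac12$. Some $z_0$ with $|z_0|<R$ satisfies $\mathbb E|\nabla f(L(z_0+\Gamma))|^p\le2\int|y|^pd\mu_1$. Fix $p'\in(1,p)$. The Cameron–Martin formula in $\Gamma$ and Hölder's inequality give
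$$\sup_{|z|\le R'}\mathbb E\big|\nabla f(L(z+\Gamma))\big|^{p'}\le C, \tag{A.1}$$
where $C$ depends only on $R,R',p,p'$ and the $p$-th moment of $\mu_1$.

For $y_0\in\partial f(0)$ we have $y_0\cdot w\le f(w)\le w\cdot\nabla f(w)$ a.e. So $g$ is finite. Monotonicity of difference quotients gives the formula for $\nabla g$, and a differentiable convex function is $C^1$.

If $g$ were affine on a segment with direction $e$, then $f$ would be affine on every line with that direction. Then $e\cdot\nabla f$ would be constant, which contradicts $I\ne\emptyset$.

The lower bounds on $v$ and $u$ follow by taking the argument $0$ in the conjugates. The domain of $v$ is convex and contains the range of $\nabla f$. It therefore has full $\mu_1$-measure and contains $I$. Jensen's inequality gives $g\ge f$, so $u\le v<\infty$ on $I$. Hence $\partial u(x)\neq\emptyset$ for $x\in I$, and this set is a singleton by strict convexity of $g$.

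2. The source laws $\rho_k=\operatorname{Law}(L_{c_k}(Z_k+\Gamma))$ converge weakly to a law $\rho$ equivalent to Lebesgue measure. We claim that the subgradients of the $f_k$ are locally bounded, uniformly in $k$.

Otherwise, along a subsequence, there are $y_k\in\partial f_k(w_k)$ with $|w_k|\le R$, $|y_k|\to\infty$ and $y_k/|y_k|\to e$. On the open ball of radius $\frac12$ about $(R+2)e$, monotonicity gives, for large $k$,
$$\nabla f_k(w)\cdot(w-w_k)\ge y_k\cdot(w-w_k)\ge|y_k| .$$
The $\rho_k$-mass of this ball is bounded below, which contradicts tightness of $(\mu_1^k)$.

So the $f_k$ have locally uniform subsequential limits. By Skorokhod's representation and Rockafellar (1970, Theorem 24.5), the gradient of any limit maps $\rho$ to $\mu_1$. The limit is therefore $f_\alpha$.

The bound (A.1) is uniform in $k$. Thus $g_k\to g$ pointwise by uniform integrability, and locally uniformly by convexity. Finally, $z_k$ minimises the convex function $g_k(z)-x_k\cdot z$ up to $o(1)$. These functions converge locally uniformly to one with the unique minimiser $h_f(x)$, so $z_k\to h_f(x)$. ∎

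**Lemma A.1.** *Let $K\subset I$ be compact. There are $r>0$ and $\theta\in(0,1)$ such that every $x$ within distance $r$ of $K$ is the barycentre of a probability measure $D_x\mu_1$, where $\theta\le D_x\le1/\theta$ and $D_x(y)$ is jointly Borel. The same $r,\theta$ serve for all measures sufficiently close to $\mu_1$ in $\mathcal W_p$.*

*Proof.* Consider the barycentres of probability densities bounded away from $0$ and $\infty$. They form a convex set whose closure contains $\operatorname{supp}\mu_1$, so this set contains $I$.

For small $r$, choose finitely many $x_j\in I$ whose convex hull contains the closed $2r$-neighbourhood of $K$. Choose densities $D_j\in[\theta,1/\theta]$ for them. Convex combinations with Borel coefficients give $D_x$.

For a nearby measure $\mu_1'$, couple $Y\sim\mu_1$ and $Y'\sim\mu_1'$ optimally, and replace $D_j$ by $\mathbb E[D_j(Y)\mid Y']$. The barycentres move by at most $\mathcal W_p(\mu_1,\mu_1')/\theta$. Once this is at most $r$, their convex hull still contains the $r$-neighbourhood of $K$. ∎

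**Lemma A.2.** *Let $c>0$. Suppose that $X\sim\mu_0$, $Y\sim\mu_1$, $\mathbb E[\hat LY\mid X]=X$, and $\hat L\le_{cx}L_c$ conditionally on $X$. Then $c\ge c_*$. In particular, (b) implies $c_*<\infty$.*

*Proof.* Two kernels that are pointwise in convex order admit a measurable family of martingale couplings (Leskelä and Vihola, 2017). We can therefore construct $L$ with the law of $L_c$, independent of $X$, such that $\mathbb E[L\mid X,\hat L,Y]=\hat L$. Adjoining an independent $\Gamma$ gives an element of $\Pi_c$.

Under (b), take $Y$ independent of $X$ and $\hat L=D_X(Y)$. For $k\in[\theta,1/\theta]$ we have $\mathbb E_x(\hat L-k)^+\le1-\theta$, while $\mathbb E(L_c-k)^+\to1$ uniformly as $c\to\infty$. For other $k$ we have $\mathbb E_x(\hat L-k)^+=(1-k)^+$. So the hypothesis holds for large $c$. ∎
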